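\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}

\title[Short Proofs for Fusion Frames from RIP Frames]{Short Proofs for Fusion Frames Built from Restricted Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the theorems of Bodmann, Cahill and Casazza that a unit norm tight frame with the restricted isometry property splits into a nearly tight, nearly orthogonal fusion frame, and that some of its blocks can be orthonormalized with control of the restricted isometry bounds. The orthogonality and replacement constants improve. One constant in the original statement is too small, and we determine its correct value.
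\end{abstract}

\maketitle

\section{Introduction}

A fusion frame represents a signal by its projections onto a family of subspaces. The notion is due to Casazza and Kutyniok \cite{CK}, and it serves as a model for distributed processing \cite{CKL}. In applications one wants the fusion frame to be close to tight and its subspaces to be far apart.

Bodmann, Cahill and Casazza \cite{BCC} obtained such fusion frames from the {\it restricted isometry property} (RIP) of compressed sensing \cite{CT}. They cut a unit norm tight RIP frame into small blocks, and showed that the spans of the blocks are nearly tight \cite[Theorem 4.2]{BCC} and nearly orthogonal \cite[Theorem 5.5]{BCC}. Their longest argument controls the RIP bounds when some blocks are replaced by orthonormal sets \cite[Theorem 6.3]{BCC}. Bodmann \cite{B} later carried the method over to random subspaces. We know of no later simplification of these three theorems.

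The purpose of this note is to prove all three from the definitions, in a few lines each. First, we get near tightness by comparing two maxima which differ only in their denominators. This uses nothing beyond the Cauchy--Schwarz inequality, whereas \cite{BCC} passes from Riesz bounds to frame bounds and diagonalizes the frame operator of each block. Next, we get near orthogonality by comparing the sum of two unit vectors with their difference. Finally, we prove the replacement theorem by subtracting the old vectors from the new ones. This is the largest saving. The auxiliary projections of \cite{BCC}, its lemma on nearby subspaces, its use of the partition inequality, and its separate upper and lower estimates are all replaced by one chain of inequalities.

The tools are classical, and we credit them where they are used. One correction is needed. The last assertion of \cite[Theorem 4.2]{BCC} is printed with the constant $1+\epsilon$, although the supporting result \cite[Proposition 3.2]{BCC} gives $(1+\epsilon)^2$. We prove it with $(1+\epsilon)^2$, and show in Proposition \ref{sharp} that it is false with any smaller constant. No other proof depends on that proposition. Statements and numbering from \cite{BCC} refer to the arXiv version.

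\section{Tight Frames and Fusion Frames}

Throughout, $\cH_N$ is a real or complex Hilbert space of dimension $N$, and index sets are finite.

\begin{definition}
Vectors $\{\varphi_i\}_{i=1}^M$ of norm one form a {\em unit norm tight frame} for $\cH_N$ if, for some constant $A$,
\[ \sum_{i=1}^M|\langle x,\varphi_i\rangle|^2=A\|x\|^2 \quad\mbox{for all }x\in\cH_N.\]
\end{definition}

Summing this identity over an orthonormal basis shows that $A=M/N$.

\begin{definition}
Let $W_1,\ldots,W_K$ be subspaces of $\cH_N$, with orthogonal projections $P_1,\ldots,P_K$. We call $\{W_j,1\}_{j=1}^K$ a {\em fusion frame}, with unit weights and bounds $0<A\le B$, if
\[ A\|x\|^2\le\sum_{j=1}^K\|P_jx\|^2\le B\|x\|^2 \quad\mbox{for all }x\in\cH_N.\]
It is $\epsilon${\em -nearly tight} if one can take $A=C/(1+\epsilon)$ and $B=(1+\epsilon)C$ for some $C$.
\end{definition}

\begin{notation}
We write $Fa=\sum_i a_i\varphi_i$ for the {\em synthesis operator} of a family $\{\varphi_i\}$, and $\|a\|^2=\sum_i|a_i|^2$. The {\em frame operator} of the family is $S=FF^*$, regarded as a positive invertible operator on its span. Sequences indexed by a subset of the index set are extended by zero.
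\end{notation}

\section{Orthonormalizing $\epsilon$-Riesz Sequences}

We use the normalization of \cite{BCC}.

\begin{definition}
A family $\{\varphi_i\}_{i\in I}$ is an $\epsilon${\em -Riesz sequence} if every $a\in\ell_2(I)$ satisfies
\begin{equation}\label{riesz}
\frac{1}{1+\epsilon}\|a\|^2\le\|Fa\|^2\le(1+\epsilon)\|a\|^2.
\end{equation}
\end{definition}

Our only lemma is needed in Section \ref{replace} alone. It concerns the symmetric orthonormalization of L\"owdin \cite{L}, which is the polar decomposition of $F$; see also \cite{FPT}. The same bound for individual vectors appears in \cite[proof of Lemma 4.4]{B}.

\begin{lemma}\label{polar}
Let $\{\varphi_i\}_{i\in I}$ be an $\epsilon$-Riesz sequence with span $W$ and frame operator $S$. Then the vectors $\psi_i=S^{-1/2}\varphi_i$ form an orthonormal basis for $W$, and
\[ \Bigl\|\sum_{i\in I}a_i(\psi_i-\varphi_i)\Bigr\|\le\frac{\epsilon}{2}\|a\| \quad\mbox{for all }a\in\ell_2(I).\]
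\end{lemma}

\begin{proof}
The synthesis operator $U=S^{-1/2}F:\ell_2(I)\to W$ of $\{\psi_i\}$ is invertible and satisfies $UU^*=\Id$, so it is unitary. Since $S^{1/2}U=F$, inequality \eqref{riesz} places the eigenvalues of $S^{1/2}$ in
\[ [(1+\epsilon)^{-1/2},(1+\epsilon)^{1/2}]\subset[1-\epsilon/2,\,1+\epsilon/2].\]
Hence $\|U-F\|=\|(\Id-S^{1/2})U\|\le\epsilon/2$.
\end{proof}

\section{Nearly Tight Fusion Frames from the Restricted Isometry Property}

We now show that the blocks of a tight RIP frame span a nearly tight fusion frame.

\begin{definition}
Let $0<\epsilon<1$ and $s\le N$. A family in $\cH_N$ has the {\em restricted isometry property} with constant $\epsilon$ for sets of size $s$ if \eqref{riesz} holds whenever $a$ has at most $s$ nonzero entries.
\end{definition}

\begin{theorem}\label{tight}
Suppose that a unit norm tight frame $\{\varphi_i\}_{i=1}^M$ for $\cH_N$ has RIP with constant $\epsilon$ for sets of size $s$. Let $\{I_j\}_{j=1}^K$ partition $\{1,\ldots,M\}$ with $|I_j|\le s$, and put $W_j=\operatorname{span}\{\varphi_i\}_{i\in I_j}$. Then $\{W_j,1\}_{j=1}^K$ is a fusion frame with bounds
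\[ \frac{M}{(1+\epsilon)N},\qquad\frac{(1+\epsilon)M}{N}.\]
Moreover, if the sets $J_j\subset I_j$, possibly empty, satisfy $\sum_j|J_j|\le s$, then for all scalars $a_i$ the vectors $x_j=\sum_{i\in J_j}a_i\varphi_i$ satisfy
\begin{equation}\label{blocks}
\frac{1}{(1+\epsilon)^2}\sum_{j=1}^K\|x_j\|^2\le\Bigl\|\sum_{j=1}^Kx_j\Bigr\|^2\le(1+\epsilon)^2\sum_{j=1}^K\|x_j\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Fix $x\in\cH_N$. As $a$ runs over the nonzero elements of $\ell_2(I_j)$, the vector $Fa$ runs over those of $W_j$. So the Cauchy--Schwarz inequality, with its case of equality, gives
\[ \|P_jx\|^2=\max_a\frac{|\langle x,Fa\rangle|^2}{\|Fa\|^2},\qquad
\sum_{i\in I_j}|\langle x,\varphi_i\rangle|^2=\max_a\frac{|\langle x,Fa\rangle|^2}{\|a\|^2}.\]
By \eqref{riesz} the denominators are within a factor $1+\epsilon$ of each other, and hence so are the maxima. Summing over $j$, we find that $\sum_j\|P_jx\|^2$ is within a factor $1+\epsilon$ of $\sum_{i=1}^M|\langle x,\varphi_i\rangle|^2=\frac MN\|x\|^2$.

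For \eqref{blocks}, both $\|\sum_jx_j\|^2$ and $\sum_j\|x_j\|^2$ are within a factor $1+\epsilon$ of $\sum_j\sum_{i\in J_j}|a_i|^2$, again by \eqref{riesz}.
\end{proof}

The first paragraph is a duality proof of the familiar fact that Riesz bounds are frame bounds on the span \cite{Ch}. The second is the observation behind \cite[Proposition 3.2]{BCC}. The following example shows that \eqref{blocks} is the strongest correct form of the printed assertion.

\begin{proposition}\label{sharp}
For each $0<\epsilon<1$, neither occurrence of $(1+\epsilon)^2$ in \eqref{blocks} can be replaced by a smaller positive number depending only on $\epsilon$.
\end{proposition}

\begin{proof}
Fix $0<\delta<\epsilon$ and a positive integer $r$. Let $1+\alpha$ and $1+\beta$ be the numbers $1+\delta$ and $(1+\delta)^{-1}$, in either order. Put $Y=\alpha Q+\beta(\Id-Q)$, where $Q$ is the orthogonal projection of $\RR^r$ onto the constant vectors. Let $D$ be the $3\times3$ matrix with $0$ on the diagonal and $1/2$ elsewhere, whose eigenvalues are $1,-1/2,-1/2$. The matrices
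\[ X_0=\Id+Y\otimes D,\qquad X_1=X_2=\Id-\tfrac12\,Y\otimes D\]
have unit diagonal and add up to $3\,\Id$. Each of their eigenvalues equals $1+\alpha$ or $1+\beta$, or is within $\delta/2$ of $1$. Since $\delta<1$, all of them lie in $[(1+\delta)^{-1},1+\delta]$.

Let $R$ be the $n$th tensor power of the plane rotation through $\pi/6$. Take as frame vectors the columns of the three matrices $F_k=X_k^{1/2}\otimes R^k$, $k=0,1,2$. Since $F_k^*F_k=F_kF_k^*=X_k\otimes\Id$, they form a unit norm tight frame in dimension $3r2^n$. For $k\ne l$, the entries of
\[ F_k^*F_l=X_k^{1/2}X_l^{1/2}\otimes R^{l-k}\]
have modulus at most $2(\sqrt3/2)^n$. Thus the Gram matrix of any $s=3r$ frame vectors is within $2s(\sqrt3/2)^n$, in operator norm, of a principal submatrix of $\bigoplus_k(X_k\otimes\Id)$. For large $n$ the frame therefore has RIP with constant $\epsilon$ for sets of size $s$.

Among the columns of $F_0$ are $3r$ vectors with Gram matrix $X_0$. Group them into the triples $J_1,\ldots,J_r$ given by the $3\times3$ diagonal blocks of $X_0$, and complete these triples to a partition by singletons. Give the $3r$ vectors coefficient one, and take the remaining $J_j$ empty. Then
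\[ \frac{\|\sum_jx_j\|^2}{\sum_j\|x_j\|^2}=\frac{3r(1+\alpha)}{3(r+\operatorname{tr}Y)}=\frac{1+\alpha}{1+\beta+(\alpha-\beta)/r}.\]
As $r\to\infty$ and $\delta\to\epsilon$, this tends to $(1+\epsilon)^2$ or to $(1+\epsilon)^{-2}$, according to the order chosen.
\end{proof}

\section{Nearly Orthogonal and Nearly Equi-Isoclinic Fusion Frames}

When two blocks together have at most $s$ elements, RIP also controls the angles between their spans. The second notion below is an approximate version of the equi-isoclinic subspaces of Lemmens and Seidel \cite{LS}.

\begin{definition}
Subspaces $\{W_j\}_{j=1}^K$ are $\epsilon${\em -nearly orthogonal} if $|\langle x,y\rangle|<\epsilon$ for all unit vectors $x\in W_j$ and $y\in W_k$ with $j\ne k$. They are $\epsilon${\em -nearly equi-isoclinic} if, for some $\lambda\ge0$ and all $j\ne k$,
\[ (\lambda-\epsilon^2)P_j\le P_jP_kP_j\le(\lambda+\epsilon^2)P_j.\]
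\end{definition}

Both properties weaken as $\epsilon$ grows. So the next result contains \cite[Theorem 5.5]{BCC}, where they are obtained with $2\epsilon(1+\epsilon)^2$ in place of $\epsilon$.

\begin{theorem}\label{angles}
In the setting of Theorem \ref{tight}, assume that $|I_j|\le s/2$ for all $j$. Then the subspaces of the $\epsilon$-nearly tight fusion frame $\{W_j,1\}_{j=1}^K$ are $\epsilon$-nearly orthogonal and $\epsilon$-nearly equi-isoclinic.
\end{theorem}

\begin{proof}
Take unit vectors $x=Fa$ and $y=Fb$, with $a\in\ell_2(I_j)$, $b\in\ell_2(I_k)$ and $j\ne k$. Multiplying $y$ by a unimodular scalar, we may assume that $c=\langle x,y\rangle\ge0$. The sequences $a+b$ and $a-b$ have the same norm and at most $s$ nonzero entries, so \eqref{riesz} gives
\[ 2+2c=\|x+y\|^2\le(1+\epsilon)^2\|x-y\|^2=(1+\epsilon)^2(2-2c).\]
That is,
\begin{equation}\label{wielandt}
c\le\frac{(1+\epsilon)^2-1}{(1+\epsilon)^2+1}=\epsilon\,\frac{2+\epsilon}{2+2\epsilon+\epsilon^2}<\epsilon.
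\end{equation}
It follows that $\|P_kP_j\|\le\epsilon$, so $0\le P_jP_kP_j\le\epsilon^2P_j$, and we may take $\lambda=0$.
\end{proof}

Applying RIP to a sum and a difference is a device of Cand\`es and Tao \cite{CT}. The first bound in \eqref{wielandt} is an instance of Wielandt's inequality; see \cite[Corollary 2.7]{LiS}. For angles between general sparse vectors under RIP, see \cite{CW}.

\section{Replacing Blocks by Orthonormal Sets}\label{replace}

It remains to see what happens to the RIP bounds when several blocks are orthonormalized. Here the family need not be tight or of unit norm. We treat the replacement as an additive perturbation of the synthesis operator, a point of view taken for general RIP matrices by Herman and Strohmer \cite{HS}.

\begin{theorem}\label{orth}
Suppose that $\{\varphi_i\}_{i=1}^M$ has RIP with constant $\epsilon$ for sets of size $s$. Let $\{I_j\}_{j=1}^K$ partition $\{1,\ldots,M\}$ with $|I_j|\le s$, let $S_j$ be the frame operator of $\{\varphi_i\}_{i\in I_j}$, and let $K_1\le K$. For $i\in I_j$, put $\psi_i=S_j^{-1/2}\varphi_i$ if $j\le K_1$, and $\psi_i=\varphi_i$ otherwise. Then each of the first $K_1$ blocks becomes an orthonormal basis for its span, and every $a$ with at most $s$ nonzero entries satisfies
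\[ \Bigl[\frac{1}{\sqrt{1+\epsilon}}-\frac{\epsilon}{2}\sqrt{K_1}\Bigr]\|a\|
\le\Bigl\|\sum_{i=1}^Ma_i\psi_i\Bigr\|
\le\Bigl[\sqrt{1+\epsilon}+\frac{\epsilon}{2}\sqrt{K_1}\Bigr]\|a\|.\]
\end{theorem}

\begin{proof}
Lemma \ref{polar} gives the orthonormality. Together with the triangle and Cauchy--Schwarz inequalities, it also gives
\[ \Bigl\|\sum_{i=1}^Ma_i\psi_i-Fa\Bigr\|
\le\sum_{j=1}^{K_1}\frac{\epsilon}{2}\Bigl(\sum_{i\in I_j}|a_i|^2\Bigr)^{1/2}
\le\frac{\epsilon}{2}\sqrt{K_1}\,\|a\|.\]
By \eqref{riesz}, $\|Fa\|$ lies between $\|a\|/\sqrt{1+\epsilon}$ and $\sqrt{1+\epsilon}\,\|a\|$. Both bounds follow.
\end{proof}

The lower and upper brackets in \cite[Theorem 6.3]{BCC} are
\[ \frac{1-4\epsilon/(1-\epsilon)^2}{(1+\epsilon)^2}-4\epsilon(1+\epsilon)\sqrt{K_1}
\quad\mbox{and}\quad
(1+\epsilon)^{3/2}+4\epsilon(1+\epsilon)\sqrt{K_1}.\]
Theorem \ref{orth} improves each of these four terms for every $0<\epsilon<1$, so it implies those estimates.

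As in the discussion following \cite[Theorem 6.3]{BCC}, the restricted isometry property is understood to be retained when the lower bracket is positive. Call our lower bracket $m$. The product of our two brackets is at most one. Hence, if $m>0$, any $s$ of the new vectors form an $\epsilon'$-Riesz sequence with $\epsilon'=m^{-2}-1$, and $\epsilon'<1$ once $m>1/\sqrt2$. The condition $m>0$ reads
\[ K_1<\frac{4}{\epsilon^2(1+\epsilon)}.\]
The corresponding condition in \cite{BCC} forces $K_1<1/(16\epsilon^2(1+\epsilon)^6)$, so the threshold for the number of replaced blocks grows by a factor of at least $64$.

\end{document}
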